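\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.2cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\xav}{x_{\mathrm{av}}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\He}{He}
\DeclareMathOperator{\re}{Re}

\title{\bf Exact Long-Horizon Worst-Case Performance of\\ Decentralized Subgradient Methods}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the exact leading term of the worst-case error of linear time-invariant decentralized methods on convex functions with bounded subgradients. It is given by a convex program that does not involve the number of iterations. The program is lossless for a given network, for a spectral class of networks and, for methods sending one vector per iteration, for time-varying networks. We solve it in closed form for five classical methods. With eigenvalues in $[-\lambda,\lambda]$, the tuned decentralized subgradient method has normalized error $\frac32((1-\lambda)K)^{-1/2}$ after $K$ iterations, and the matrix that numerical performance estimation identified as the worst one is not the worst for large $K$. We also give a single-loop method whose leading term on arbitrarily varying networks is that of the best centralized method.
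\end{abstract}

\section{Introduction}
This paper aims at the exact worst-case performance of decentralized subgradient methods when the number of iterations is large.

We consider $N$ agents that cooperate to solve
\begin{equation}
\underset{x\in\R^d}{\text{minimize}}\quad f(x)=\frac1N\sum_{i=1}^N f_i(x).
\end{equation}
The function $f_i$ is known only to agent $i$, is convex, and has subgradients bounded by $B$. All agents start at a point $x_0$ within distance $R$ of a minimizer $x^*$. They communicate through a matrix $W$ whose rows and columns sum to one. The basic method is decentralized (sub)gradient descent (DGD) \cite{NO},
\begin{equation}
x_i^{k+1}=\sum_j w_{ij}x_j^k-\alpha g_i^k,\qquad g_i^k\in\partial f_i(x_i^k).
\end{equation}

Colla and Hendrickx \cite{CH1,CH2} showed that the worst case of $K$ iterations of such a method can be bounded by solving a semidefinite program (SDP), called a performance estimation problem (PEP). Their formulation is exact for a given $W$ and is a relaxation for a spectral class of matrices. Its size can be made independent of $N$ \cite{CH3}, but it grows with $K$. This is a serious obstacle for nonsmooth problems, which need many iterations. For DGD, the experiments in \cite{CH1} suggest that $\sqrt K$ times the worst-case error has a limit. They also suggest that the worst matrix is the one whose non-principal eigenvalues all equal $-\lambda$, and that the number of agents is irrelevant.

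We solve the PEP in the limit of large $K$. We prove that the worst-case error is
\begin{equation}\label{eq:law}
(1+o(1))\Big(\frac{R^2}{2\alpha K}+\Phi\,\alpha B^2\Big),
\end{equation}
where one number $\Phi$ carries the whole effect of the method and of the network. We identify $\Phi$ with the value of a convex program in each of the three network models of \cite{CH1}: a given matrix (Theorem~\ref{thm:given}), a fixed matrix in a spectral class (Theorem~\ref{thm:class}), and matrices that change at every iteration (Theorem~\ref{thm:tv}). The worst cases combine a periodic oscillation with a constant disagreement between the agents.

We then compute $\Phi$ for DGD, diffusion, EXTRA, DIGing and exact diffusion. For DGD, $\Phi=9/(8(1-\lambda))$. This proves the first suggestion above. The other two fail for large $K$, because a worst network needs eigenvalues at both ends of the spectral range. For EXTRA, DIGing and exact diffusion, which were designed for smooth problems, $\Phi$ does not depend on the second largest eigenvalue at all. Finally, we obtain a method that has the centralized constant $\Phi=1/2$ on time-varying networks (Theorem~\ref{thm:opt}).

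\section{Time-invariant methods and their PEP}
We stack the local iterates and subgradients as the rows of $x^k,g^k\in\R^{N\times d}$. We write $J=\one\one^T/N$ and $\ip{a}{b}_N=\frac1N\sum_i\ip{a_i}{b_i}$, with norm $\|\cdot\|_N$. The Hermitian part of $A$ is $\He A$, and $\T$ is the unit circle.

\begin{definition}[Time-invariant method]\label{def:method}
A time-invariant method generates
\begin{equation}\label{eq:method}
x^k=\one x_0-\alpha\sum_{t=1}^k H_t\,g^{k-t},\qquad H_t=J+S_t\in\R^{N\times N},
\end{equation}
where $\sum_t t\|S_t\|<\infty$ and all entries of $H_t\one$ are positive.
\end{definition}
The first condition says that each subgradient is eventually shared evenly among the agents. The second says that a subgradient common to all agents moves later iterates downhill. DGD corresponds to $H_t=W^{t-1}$. The definition allows memory, momentum, several consensus steps per iteration and non-symmetric matrices. The transfer function of the method is
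\[
H(z)=\frac{J}{z-1}+S(z),\qquad S(z)=\sum_{t\ge1}S_tz^{-t}.
\]
On $\T$, both $\He H(z)=-J/2+\He S(z)$ and $(z^t-1)H(z)$ extend continuously to $z=1$, and we always use these extensions.

The PEP asks for the supremum $w_K(\alpha)$ of
\[
f(\xav)-f(x^*),\qquad \xav=\frac1{NK}\sum_{i=1}^N\sum_{k=0}^{K-1}x_i^k,
\]
over all dimensions, all admissible functions and starting points, and all choices of subgradients. This is the criterion of \cite{CH1,NOR}, with $K$ counting the averaged iterates. For a class of networks, the supremum also runs over the class, including over $N$.

\begin{definition}[Worst-case constant]
A method has worst-case constant $\Phi$ if $w_K(\alpha)$ equals \eqref{eq:law} whenever $\alpha\to0$ and $\alpha K\to\infty$, with $R$ and $B$ fixed.
\end{definition}
The leading term of \eqref{eq:law} is minimized by $\alpha=R/(B\sqrt{2\Phi K})$, which gives the error $RB\sqrt{2\Phi/K}$. In all proofs we scale the problem so that $\alpha=B=1$ (see the appendix). The limit then reads $R\to\infty$, $R/K\to0$. The letter $c$ denotes constants that may change from line to line but do not depend on $K$, $R$ or $d$.

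PEPs were introduced in \cite{DT} and made exact by convex interpolation in \cite{THG}. The classical bound for DGD \cite[Theorem~8]{NOR}, as corrected in \cite{CH1}, has the form \eqref{eq:law} with $\frac12+\frac2{1-\lambda}$ in place of $\Phi$. Olshevsky \cite{Ol} showed, for a projected variant with step-sizes $1/\sqrt k$, that the dependence on the spectral gap is real. Primal-dual methods with inner loops \cite{LLZ,Sca,Kov} move this dependence to a lower-order term. Those of \cite{Sca,Kov} are optimal up to constant factors on fixed and time-varying networks, respectively.

Integral quadratic constraints give analyses that do not depend on $K$ \cite{LRP,SVL}, and recently exact rates for gradient tracking \cite{TCX}, but these results concern geometric convergence. We borrow three ideas from that area. Our multipliers are of O'Shea--Zames--Falb type \cite{ZF}. Their duality with periodic orbits in high dimension was developed for stability questions in \cite{ZCH,KS}; see also \cite{GTD} for cycles of the heavy-ball method. Time-varying uncertainty is known to move energy between frequencies \cite{MT}. Here we need a sharp objective value instead of a stability verdict. We must also handle the pole of $H$ at $1$, the disagreement between agents, and the fact that the method starts from consensus and not on the orbit.

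\section{Horizon-free formulations of PEP}
\subsection{Known communication matrix}
We define two convex programs. The first produces upper bounds.

\begin{definition}[Certificate]
A certificate consists of nonnegative diagonal matrices $D$, $E$ and $M_t$ ($t\in\mathbb Z$), finitely many of them nonzero, such that, with $M(z)=I+\sum_tM_t(1-z^t)$,
\begin{align}
\Pi(z)&:=D+\He[M(z)H(z)]\succeq0\quad\text{for all }z\in\T,\label{eq:C1}\\
\Xi(v,s)&:=\ip{v}{(D+S(1))v}_N-\ip{s}{(I-J)S(1)v}_N+\ip{s}{Es}_N\ge0\quad\text{for all $s,v$ with }Jv=0.\label{eq:C2}
\end{align}
Its value is $\tr(D+E)/N$.
\end{definition}
The second describes stationary behaviors. In it, $v$ is the constant part of the subgradients, $\nu$ is the power spectrum of their oscillating part, and $s_i$ is a subgradient of $f_i$ at $\xav$.

\begin{definition}[Profile and cycle]
A profile consists of a positive semidefinite Hermitian $N\times N$ matrix measure $\nu$ on $\T$ with no atom at $1$, and of $v,s\in\R^{N\times d}$ (any $d$) with $Jv=0$, such that for all $i$ and all $t\in\mathbb Z$,
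\begin{equation}\label{eq:prof}
\nu_{ii}(\T)+\|v_i\|^2\le1,\qquad\|s_i\|\le1,\qquad\rho_i(t):=\re\int(z^t-1)[H(z)\nu(dz)]_{ii}\ge0.
\end{equation}
Its value is
\begin{equation}\label{eq:val}
V=-\frac1N\int\tr[\He H(z)\,\nu(dz)]+\ip{s}{(I-J)S(1)v}_N-\ip{v}{S(1)v}_N.
\end{equation}
A cycle is a profile whose measure is supported on the $n$-th roots of unity for some $n$.
\end{definition}

\begin{theorem}[Given network]\label{thm:given}
Every time-invariant method has a worst-case constant $\Phi\ge1/2$. It equals both the infimum of the values of certificates and the supremum of the values of cycles.
\end{theorem}
Optimizing over cycles with a given $n$ is an SDP. For rational $H$, so is optimizing over certificates with $|t|\le n$, by the Kalman--Yakubovich--Popov lemma \cite{Ran}. Hence $\Phi$ can be bracketed to any accuracy by SDPs in which $K$ does not appear.

The proof uses two lemmas. The first provides slack in the convexity inequalities.

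\begin{lemma}\label{lem:slack}
Let $\eta>0$ and $\bar\eta$ be the infimum and supremum of the entries of the vectors $H_t\one$, $t\ge1$, and let $b_0=2\bar\eta/\eta$. Take orthonormal vectors $n_k,n_k'$. Run \eqref{eq:method} from $x_0=0$ with $g_i^k=\phi^k:=n_{k+1}-n_k+\sqrt{b_0}\,n_k'$ for all $i$. Then
\[
\ip{\phi^k}{x_i^k-x_i^l}\ge\eta\quad(l\ne k),\qquad\ip{\phi^k}{x_i^k}\ge\eta\quad(k\ge1).
\]
The measure $\nu_0=(|1-z|^2+b_0)\one\one^T\frac{d\theta}{2\pi}$, where $z=e^{\mathrm i\theta}$, has $\rho_i(t)\ge\eta$ for all $t\ne0$.
\end{lemma}
\begin{proof}
Fix $i$, and put $H_t=0$ for $t\le0$ and $\eta_t=(H_t\one)_i$. Then
\[
\ip{\phi^k}{x_i^l}=-(2+b_0)\eta_{l-k}+\eta_{l-k-1}+1_{k\ge1}\,\eta_{l-k+1}.
\]
This is $0$ for $l<k$, is $1_{k\ge1}\eta_1$ for $l=k$, and is at most $-2\eta$ for $l>k$. Moreover $(z^t-1)H(z)=\sum_j(H_{j+t}-H_j)z^{-j}$. So $\nu_0$ has $\rho_i(t)=\eta_1+(2+b_0)\eta_t-\eta_{t-1}-\eta_{t+1}\ge\eta$ for $t\ne0$.
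\end{proof}

The second lemma closes a stationary behavior into a periodic one. Plain discretization of $\nu$ does not suffice, because there are infinitely many constraints and $H$ has a pole at $1$.

\begin{lemma}[Closing lemma]\label{lem:close}
Let $\nu$ be a positive semidefinite matrix measure on $\T$ with no atom at $1$. Consider finitely many functions of the form
\[
\rho(t)=\re\int(z^t-1)\tr\Big[\Big(\frac{A_0}{z-1}+\sum_{j\ge1}A_jz^{-j}\Big)\nu(dz)\Big],\qquad\sum_jj\|A_j\|<\infty,
\]
each at least $\delta>0$ for all $t\ne0$. Then $\nu$ is a weak limit of positive semidefinite measures, each supported on finitely many roots of unity other than $1$, for which all these functions are nonnegative.
\end{lemma}
\begin{proof}
Let $C(t)=\int z^t\nu(dz)$ and $b(t)=\sum_{j\ge1}\re\tr[A_jC(t-j)]$. Define $a$ by $a(0)=0$ and $a(t+1)-a(t)=\re\tr[A_0C(t)]$. Then $\rho(t)=a(t)+b(t)-b(0)$.

We first smooth $\nu$ with the Fej\'er kernel. The new measure $\nu'$ has coefficients $C'(t)=\psi_tC(t)$, where $\psi_t=(1-|t|/L)_+$, and density $P(z)=\sum_tC'(t)z^{-t}\succeq0$. For $t>0$, summation by parts gives
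\[
a'(t)=\frac1L\sum_{l=1}^La(\min(t,l)),\qquad a'(-t)=\frac1L\sum_{l=0}^{L-1}a(-\min(t,l)).
\]
Since $|\psi_{t-j}-\psi_t|\le j/L$, we have $b'(t)=\psi_tb(t)+O(1/L)$ uniformly in $t$. Since $\nu$ has no atom at $1$, dominated convergence gives $\sum_{l=1}^mb(\pm l)=o(m)$. Hence, uniformly in $t>0$ as $L\to\infty$,
\[
\frac1L\sum_{l=1}^Lb(\min(t,l))=\psi_tb(t)+\frac1L\sum_{l=1}^{\min(t,L)}b(l)=b'(t)+o(1),
\]
and likewise for $-t$. So $\rho'(\pm t)$ is, up to a uniform $o(1)$, an average of $L$ values of $\rho$, at most one of which is $\rho(0)$. For large $L$ we get $\rho'(t)\ge\delta/2$ for all $t\ne0$.

Fix such an $L$. The sequence $b'$ is summable, and $a'$ is constant for $t\ge L$ and for $t\le-L$. So $\rho'$ has limits $\rho'_\pm\ge\delta/2$ at $\pm\infty$, and $\rho'_+-\rho'_-=\re\tr[A_0P(1)]$. Let $\nu''$ put the mass $P(\omega)/n$ at each $n$-th root of unity $\omega\ne1$. Its coefficients are $C''(t)=\sum_{m\in\mathbb Z}C'(t+mn)-P(1)/n$. Therefore, uniformly in $|t|\le n/2$ as $n\to\infty$,
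\[
\rho''(t)=\rho'(t)-\frac tn(\rho'_+-\rho'_-)+o(1).
\]
For $0<|t|\le\sqrt n$ this is $\rho'(t)+o(1)$. For $\sqrt n<|t|\le n/2$ it is a convex combination of $\rho'_+$ and $\rho'_-$, up to $o(1)$. As $\rho''$ is $n$-periodic and $\rho''(0)=0$, it is nonnegative for large $n$. Finally, $\nu''\to\nu'$ as $n\to\infty$ and $\nu'\to\nu$ as $L\to\infty$, since the Fourier coefficients converge.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:given}]
Let $\Phi$ be the infimum of the values of certificates. It is finite, as one can take $M=I$ and $D,E$ large.

\smallskip\noindent\emph{Step 1: certificates give upper bounds.}
Take any run. Set $g^k=0$ outside $0\le k<K$, and define $x^k$ for all $k\in\mathbb Z$ by \eqref{eq:method}. Let $\bar g^k$ be the average of the $g_i^k$. Write $x^k=\one\xi^k+e^k$, where $\xi^k=x_0-\sum_{j<k}\bar g^j$ and $e^k=-\sum_tS_tg^{k-t}$. Let $\Delta=\|\xi^K-x^*\|$ and $s_i\in\partial f_i(\xav)$. Convexity gives
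\[
f_i(\xav)-f_i(x^*)\le\ip{g_i^k}{x_i^k-x^*}-\ip{s_i}{x_i^k-\xav}.
\]
We average over $i$, sum over $0\le k<K$, and telescope $\|\xi^k-x^*\|^2$:
\begin{equation}\label{eq:basic}
K\big(f(\xav)-f(x^*)\big)\le\frac{R^2-\Delta^2}2+\sum_k\Big(\frac{\|\bar g^k\|^2}2+\ip{g^k}{e^k}_N\Big)-\Big\langle s,(I-J)\sum_ke^k\Big\rangle_N.
\end{equation}
Fix a certificate. The Toeplitz form with symbol $\Pi$ is positive semidefinite by \eqref{eq:C1}, and equals
\[
Q(g)=\sum_k\Big(\ip{g^k}{Dg^k}_N-\frac{\|\bar g^k\|^2}2-\ip{g^k}{e^k}_N-\sum_t\ip{M_tg^k}{x^k-x^{k+t}}_N\Big).
\]
We have $\ip{g_i^k}{x_i^k-x_i^{k+t}}\ge f_i(x_i^k)-f_i(x_i^{k+t})$. Summing over $k$ leaves $|t|$ differences between a time near $0$ and a time near $K$. Hence $\sum_{k,t}\ip{M_tg^k}{x^k-x^{k+t}}_N\ge-c(1+R+\Delta)$. The first sum in \eqref{eq:basic} is thus at most $K\tr D/N-Q(g)+c(1+R+\Delta)$.

Let $g_{\rm av}=\frac1K\sum_kg^k$, also viewed as a constant sequence on $0\le k<K$. The Fourier coefficients of $\Pi$ satisfy $\sum_t|t|\|\Pi_t\|<\infty$. Expanding $Q(g-g_{\rm av})\ge0$ therefore gives $Q(g)\ge K\ip{g_{\rm av}}{\Pi(1)g_{\rm av}}_N-c$. Similarly, $\|\sum_ke^k+KS(1)g_{\rm av}\|_N\le c$. The matrix $v=(I-J)g_{\rm av}$ satisfies $K\|g_{\rm av}-v\|_N=\|\xi^K-x_0\|\le R+\Delta$ and $\ip v{\Pi(1)v}_N=\ip v{(D+S(1))v}_N$. So the right-hand side of \eqref{eq:basic} is at most
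\[
\frac{R^2-\Delta^2}2+K\Big(\frac{\tr D}N+\ip s{Es}_N-\Xi(v,s)\Big)+c(1+R+\Delta).
\]
Using \eqref{eq:C2} and $c\Delta-\Delta^2/2\le c^2/2$, we conclude that
\begin{equation}\label{eq:upper}
w_K\le\frac{R^2}{2K}+\frac{\tr(D+E)}N+\frac{c(1+R)}K.
\end{equation}
Here $c$ depends only on bounds for $\sum_tt\|S_t\|$, for $\|D\|$, and for the norms and support of $(M_t)$. It does not otherwise depend on $N$.

\smallskip\noindent\emph{Step 2: some profile has value $\Phi$.}
For nonnegative diagonal $D,E,M_t$, expanding the definitions gives
\begin{align}
\mathcal L&:=\frac{\tr(D+E)}N-\frac1N\int\tr[\Pi\,d\nu]-\Xi(v,s)\notag\\
&=V+\frac1N\sum_i\Big(D_{ii}\big(1-\nu_{ii}(\T)-\|v_i\|^2\big)+E_{ii}\big(1-\|s_i\|^2\big)+\sum_t(M_t)_{ii}\rho_i(t)\Big).\label{eq:lag}
\end{align}
In particular, every profile has $V\le\Phi$. The profile $\nu=\one\one^T\frac{d\theta}{2\pi}$, $v=s=0$ has $\rho_i(t)=(H_t\one)_i\ge0$ and $V=1/2$, so $\Phi\ge1/2$.

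Let $\mathcal X$ be the set of pairs formed by a measure $\nu\succeq0$, now allowed an atom at $1$, and the Gram matrix of the rows of $v$ and $s$, subject to $Jv=0$ and $\tr\nu(\T)+\sum_i(\|v_i\|^2+\|s_i\|^2)\le2N$. It is convex and weakly compact, and $\mathcal L$ is affine and continuous on it. Given $D,E,M$, let $\varepsilon\ge0$ be the least number such that $(D+\varepsilon I,E+\varepsilon I,M)$ is a certificate. Then $\max_{\mathcal X}\mathcal L=\tr(D+E)/N+2\varepsilon\ge\Phi$. By the minimax theorem \cite{Sion}, one point of $\mathcal X$ has $\mathcal L\ge\Phi$ for all $D,E,M$. By \eqref{eq:lag}, it satisfies \eqref{eq:prof} and has $V\ge\Phi$.

Write $\re\nu(\{1\})=v'v'^T$. This atom contributes $t[Jv'v'^T]_{ii}$ to $\rho_i(t)$, while the rest of $\nu$ contributes $o(|t|)$ by dominated convergence. As $\rho_i\ge0$ for both signs of $t$, we get $\tr(Jv'v'^T)=0$, that is, $Jv'=0$. We remove the atom, append the columns of $v'$ to $v$, and append zero columns to $s$. This changes neither \eqref{eq:prof} nor $V$, and yields a profile.

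\smallskip\noindent\emph{Step 3: cycles have values approaching $\Phi$.}
Scale this profile down slightly and add a small multiple of $\nu_0$. The norm constraints become strict, and $\inf_{t\ne0}\rho_i(t)>0$ by Lemma~\ref{lem:slack}. Since the masses and $V$ are weakly continuous, Lemma~\ref{lem:close} gives the claim.

\smallskip\noindent\emph{Step 4: cycles give lower bounds.}
Fix a cycle with atoms $U_\omega U_\omega^*$. Concatenating columns, and viewing complex numbers as pairs of reals, define the periodic sequences
\[
u^k=[\omega^kU_\omega]_\omega,\qquad\chi^k=-[\omega^kH(\omega)U_\omega]_\omega.
\]
Then $\|u_i^k\|^2=\nu_{ii}(\T)$. The number $r_i(t)=\ip{u_i^k}{\chi_i^{k+t}}$ does not depend on $k$, and $r_i(0)-r_i(t)=\rho_i(t)\ge0$. Since $r_i$ has mean zero over a period, $r_i(0)\ge0$. The first term of \eqref{eq:val} is $\frac1N\sum_ir_i(0)$.

We must reach this orbit from a common starting point. Define $\zeta$ by $\one\zeta=-[JU_\omega/(\omega-1)]_\omega$. Started at $\zeta$ and fed with $u^0,u^1,\dots$, the recursion \eqref{eq:method} produces $\chi^k+\sum_{t>k}S_tu^{k-t}$. The norms of these transients are summable over $k$. Take $T$ copies of this run in orthogonal subspaces, each scaled by $T^{-1/2}$. Copy $j\in\{0,\dots,T-1\}$ is delayed by $j$ iterations, during which it receives zero subgradients. The combined run satisfies, for all $k,l\ge0$,
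\begin{equation}\label{eq:stag}
\Big|\ip{g_i^k}{x_i^l}-\frac{\min(k+1,l+1,T)}T\,r_i(l-k)\Big|\le\frac{c_1}T,
\end{equation}
with $c_1>0$ independent of $T$. Indeed, copies $j\le\min(k,l)$ give the main term and summable transients. Copies $l<j\le k$ give $\frac1T\sum_j\ip{u_i^{k-j}}\zeta$, and $u$ has bounded partial sums.

Since $r_i(t)\le r_i(0)$ and $r_i(0)\ge0$, \eqref{eq:stag} implies $\ip{g_i^k}{x_i^l-x_i^k}\le2c_1/T$. In further orthogonal coordinates we append the run of Lemma~\ref{lem:slack}, scaled by $\sqrt{2c_1/(\eta T)}$. Keeping the same notation, we now have
\[
\ip{g_i^k}{x_i^l-x_i^k}\le0\ \ (k,l\ge0),\qquad\ip{g_i^k}{x_i^k}\ge r_i(0)\ \ (k\ge T),\qquad\|g_i^k\|^2\le\nu_{ii}(\T)+\frac cT,
\]
with $c$ independent of $T$. So $F_i(x)=\max_{k<K}\ip{g_i^k}{x-x_i^k}$ vanishes at $x_i^k$ and has the subgradient $g_i^k$ there, for $k<K$. At $\hat x=-c_2\sum_{k<T}n'_k$ we have $F_i(\hat x)\le-r_i(0)$ if $c_2$ is large. The constants $c_2,\dots,c_5$ may depend on $T$ and on the number $\varepsilon>0$ used next, but not on $K$ or $R$.

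Let $y^\infty=-S(1)v$. With a new vector variable $y$ and three scalar variables, define
\begin{multline*}
f_i(x,y,a_1,a_2,a_3)=\ip{v_i}y+\frac{R_1}K(R_1-a_1)_+\\
+\max\Big\{F_i(x)+\varepsilon(c_3-a_2)_+,\ \ \ip{s_i-v_i}{y-y_i^\infty}-\varepsilon-\varepsilon a_3,\ \ -r_i(0)\Big\}.
\end{multline*}
The new variables start at $0$. We claim that the first entry attains the maximum at every iterate, so that we may select its subgradient with $x$-component $g_i^k$. As long as we do so, the $x$-component of the iterate is $x_i^k$, $a_3=0$, $|a_2|\le c\varepsilon k$, and $y^k=-\sum_{t\le k}S_tv$, which tends to $y^\infty$. The first entry is nonnegative and the third is not positive. The second is negative after some time $k_0$ that does not depend on $c_3$. A large $c_3$ covers the times before $k_0$, which proves the claim by induction.

Since $\sum_iv_i=0$, we have $f\ge-\frac1N\sum_ir_i(0)$. Equality holds at $x^*=(\hat x,0,R_1,c_3,c_4)$ for large $c_4$. The squared distance from the starting point to $x^*$ is $R_1^2+c_5$, and we take $R_1^2=R^2-c_5$.

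The $a_1$-component of iterate $k$ is at most $(k+c)R_1/K$, so that of $\xav$ is at most $(\frac12+\frac cK)R_1$. The $y$-component of $\xav$ minus $y_i^\infty$ tends to $[(I-J)S(1)v]_i$. Bounding the maximum below by its second entry gives
\[
f(\xav)-f(x^*)\ge(1-o(1))\frac{R^2}{2K}+V-\varepsilon-o(1).
\]
Once $R/K\le\varepsilon$, all subgradients have squared norm at most $B_1^2=1+c/T+2\varepsilon^2$. Replacing $f_i$ by $B_1^{-2}f_i(B_1\,\cdot)$ divides the points and subgradients by $B_1$ and the error by $B_1^2$, and makes the instance admissible. We let $T\to\infty$, $\varepsilon\to0$ and $V\to\Phi$ after the limit in $K$ and $R$. Together with \eqref{eq:upper}, this proves \eqref{eq:law}.
\end{proof}

\subsection{Communication matrix in a spectral class}
Let $\Lambda\subset(-1,1)$ be compact and nonempty. Let $\mathcal W(\Lambda)$ be the set of symmetric matrices of any size with $W\one=\one$ and all other eigenvalues in $\Lambda$. As in \cite{CH1}, the entries may be negative. We consider methods with $H_t=h_t(W)$, for polynomials $h_t$ such that
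\[
h_t(1)>0,\qquad\sum_tt\big(|h_t(1)-1|+\max_\Lambda|h_t|\big)<\infty.
\]
Let $h(z,w)=\sum_th_t(w)z^{-t}$ for $w\in\Lambda$, and $h(z,1)=\frac1{z-1}+\sum_t(h_t(1)-1)z^{-t}$. In this subsection and the next, the multipliers $M(z)=1+\sum_tM_t(1-z^t)$ have scalar coefficients $M_t\ge0$.

\begin{theorem}[Spectral class]\label{thm:class}
Let $\beta_w=h(1,w)$ for $w\in\Lambda$, and
\[
\mu=\inf_M\ \sup_{z\in\T,\ w\in\Lambda\cup\{1\}}-\re[M(z)h(z,w)].
\]
The worst-case constant over $\mathcal W(\Lambda)$ is
\begin{equation}\label{eq:class}
\Phi_\Lambda=\inf_{D>\mu}\Big\{D+\max_{w\in\Lambda}\frac{\beta_w^2}{4(D+\beta_w)}\Big\}.
\end{equation}
It is also the constant of any single $W\in\mathcal W(\Lambda)$ that has non-principal spectrum exactly $\Lambda$ and is invariant under a transitive group of permutations of the agents.
\end{theorem}
\begin{proof}
The mean of $-\re[Mh(\cdot,1)]$ over $\T$ is $\frac12+\sum_{t>0}M_th_t(1)$, so $\mu\ge\frac12$. Taking $z=1$ shows that $\mu\ge-\beta_w$. For scalar $D,E,M$, diagonalizing $W$ turns \eqref{eq:C1} and \eqref{eq:C2} into
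\begin{equation}\label{eq:scalar}
D+\re[M(z)h(z,w)]\ge0,\qquad(D+\beta_w)v^2-\beta_wsv+Es^2\ge0,
\end{equation}
the first for all eigenvalues $w$ and the second for the non-principal ones. The infimum of $D+E$ subject to these conditions on $\Lambda\cup\{1\}$ and $\Lambda$, respectively, is \eqref{eq:class}. The constant in \eqref{eq:upper} is uniform over $\mathcal W(\Lambda)$, which gives the upper bound.

If $W$ is invariant under a transitive group, averaging a certificate over the group gives a scalar certificate of the same value. Theorem~\ref{thm:given} then proves the last claim. Every finite $\Lambda'\subset\Lambda$ is the non-principal spectrum of such a matrix: index the agents by $\mathbb Z_2^m$ with $m=|\Lambda'|$, and take the characters as eigenvectors.

It remains to show that $\Phi_{\Lambda'}\to\Phi_\Lambda$ as $\Lambda'$ becomes dense. Take a solution of \eqref{eq:scalar} for $\Lambda'$ with $D+E\le\Phi_\Lambda+1$. Integrate the first condition at $w=1$ against $|1-z|^2+b_0$. Lemma~\ref{lem:slack} gives $\eta\sum_{t\ne0}M_t\le c$, so $|M(z)|\le c$ with $c$ independent of $\Lambda'$. As $h$ is uniformly continuous on $\T\times\Lambda$, adding $o(1)$ to $D$ and $E$ makes \eqref{eq:scalar} hold on $\Lambda$.
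\end{proof}
The number $\mu$ measures the cost of oscillation, and $\beta_w$ is the steady disagreement caused by constant subgradients. By \eqref{eq:class}, a method has the centralized constant $1/2$ if and only if $\mu=1/2$ and all $\beta_w$ vanish.

\subsection{Time-varying communication matrices}
We now let $W_k\in\mathcal W([\lambda^-,\lambda^+])$ change arbitrarily. Equivalently,
\[
W_k=J+\tfrac{\lambda^++\lambda^-}2(I-J)+\tfrac{\lambda^+-\lambda^-}2\Theta_k,\qquad\Theta_k=\Theta_k^T,\quad\Theta_k\one=0,\quad\|\Theta_k\|\le1.
\]
We consider methods in which all agents run the same linear recursion and send one vector per iteration. The average of the iterates then follows a transfer function $h(z,1)$, on which we keep the assumptions above. Let $p^k$ be the centered part of the transmitted vectors. For $\alpha=1$, the centered parts $x_\perp=(I-J)x$ and $g_\perp=(I-J)g$ obey
\begin{equation}\label{eq:lft}
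x_\perp=-G_{11}g_\perp-G_{12}q,\qquad p=G_{21}g_\perp+G_{22}q,\qquad q^k=\Theta_kp^k.
\end{equation}
We assume that the $G_{ij}$ are real, rational, causal and stable, that all but $G_{21}$ are strictly causal, that $G_{21}\not\equiv0$, and that $\max_\T|G_{22}|<1$. The last inequality persists on a slightly smaller circle. By the small-gain theorem, \eqref{eq:lft} is therefore exponentially stable, uniformly over all sequences of contractions.

\begin{theorem}[Time-varying networks]\label{thm:tv}
For $z\in\T$ and $u,q\in\mathbb C$, let $x=-G_{11}(z)u-G_{12}(z)q$, $p=G_{21}(z)u+G_{22}(z)q$, and
\[
\Psi_z(u,q)=D|u|^2-\re[\bar uM(z)x]+\tau(|q|^2-|p|^2).
\]
The worst-case constant over time-varying networks is the infimum of $D+E$ over scalars $D,E,\tau,M_t\ge0$ such that $D+\re[M(z)h(z,1)]\ge0$ and $\Psi_z\ge0$ on $\T$, and such that, at $z=1$,
\begin{equation}\label{eq:tvdc}
\Psi_1(u,q)+sx+Es^2\ge0\quad\text{for all }u,q,s\in\R.
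\end{equation}
\end{theorem}
\begin{proof}
We follow the four steps of Theorem~\ref{thm:given}.

\emph{Step 1.} Truncate $q^k$, like $g^k$, to $0\le k<K$. Add $\tau\sum_{k\ge0}(\|q^k\|_N^2-\|p^k\|_N^2)\le0$ to $Q$. The result is a Toeplitz form in the bounded sequence $(g,q)$. Its symbol is $D+\re[Mh(\cdot,1)]$ on the average and $\Psi_z$ on the centered part. We obtain \eqref{eq:upper} as before, by applying \eqref{eq:tvdc} to the time averages of $g_\perp$ and $q$.

\emph{Steps 2 and 3.} A profile now has a scalar measure for the average subgradient, a $2\times2$ measure for $(u,q)$, constant parts $v,q_0$ of $u,q$, and a vector $s$. The multipliers $D,E,M_t,\tau$ correspond to four constraints: the subgradient has total power at most $1$; $\|s\|\le1$; $\rho(t)\ge0$, where $\rho$ adds the contributions of the two measures; and $q$ has total power at most that of $p$.

We have $|q|^2-|p|^2\ge|q|^2/c-c|u|^2$. So if the forms in the theorem have eigenvalues at least $-\varepsilon$, adding $O(\varepsilon)$ to $\tau$, $D$ and $E$ makes them nonnegative. Step 2 thus applies with $2N$ replaced by a large constant. An atom at $1$ of the first measure must vanish, and one of the second is moved into $v,q_0$. To make all constraints strict, we scale down, add the measure of Lemma~\ref{lem:slack} to the average, and add a much smaller uniform measure for $u$ with $q=0$. The latter has bounded $\rho$, and gives positive power to $p$ because $G_{21}\not\equiv0$. Lemma~\ref{lem:close} then yields cycles of nearly optimal value.

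\emph{Step 4.} Realize the frequencies and the constant part of a cycle in orthogonal coordinates. The periodic vectors $p^k,q^k$ then have constant norms, and $\|q^k\|\le\|p^k\|$. Hence $q^k=\Gamma_kp^k$ for symmetric contractions $\Gamma_k$, which can be taken to be scaled reflections.

Form $T$ delayed copies, scaled by $T^{-1/2}$. Before time $j$, copy $j$ receives only the constant subgradient $v$ and uses the contraction $0$, so its oscillating coordinates stay at rest. From time $j$ on, it also receives the oscillating subgradients and uses $\Gamma_{k-j}$. By exponential stability, its transient is summable uniformly in $j$. So \eqref{eq:stag} holds on the oscillating coordinates. The constant coordinates, which form the variable $y$, converge to the scaled copies of $-G_{11}(1)v-G_{12}(1)q_0$. These are the two facts needed to build the function of Step 4.

The contractions act on coordinates, and it remains to turn them into networks. Let $\R^n$ be the space of the centered signals of all copies, and $\tilde\Gamma_k$ the block-diagonal contraction on it. Index the agents by the $N$ signed permutation matrices $O$ of size $n$. Their entries are orthogonal functions of $O$, with mean zero and mean square $1/n$. Hence
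\[
[\Theta_k]_{O,O'}=\frac nN\tr(O\tilde\Gamma_kO'^T)
\]
defines a symmetric contraction with $\Theta_k\one=0$, which maps $(Op)_O$ to $(O\tilde\Gamma_kp)_O$. Agent $O$ uses the function of Step 4 with the $\R^n$ coordinates rotated by $O$. All other coordinates are identical across agents, so $\Theta_k$ does not affect them. The linear terms cancel because $\sum_OOv=0$, and $x^*$ and $\xav$ have zero component in $\R^n$. The error is therefore bounded below as in Step 4.
\end{proof}

\section{DGD and its successors: A case study}
We apply these results to five methods, run with subgradients. Let $\tilde W=(I+W)/2$, $x^{-1}=x^0$, $g^{-1}=0$ and $d^k=\alpha(g^k-g^{k-1})$. Exact diffusion has the same recursion as NIDS \cite{NIDS}, which differs in its first step.

\begin{corollary}[Closed forms]\label{cor:table}
Let $\lambda^-=\min\Lambda$ and $\lambda^+=\max\Lambda$. The worst-case constants over $\mathcal W(\Lambda)$ are as follows, where for diffusion we assume $\lambda^+\ge|\lambda^-|$.
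\begin{center}\renewcommand{\arraystretch}{1.9}\upshape
\begin{tabular}{lll}
Method & $x^{k+1}$ & $\Phi_\Lambda$\\\hline
DGD \cite{NO} & $Wx^k-\alpha g^k$ & $\dfrac1{1+\lambda^-}+\dfrac{1+\lambda^-}{4(1-\lambda^+)(2+\lambda^--\lambda^+)}$\\
Diffusion \cite{CS} & $W(x^k-\alpha g^k)$ & $1/\big(2(1-(\lambda^+)^2)\big)$\\
EXTRA \cite{EXTRA} & $\tilde W(2x^k-x^{k-1})-d^k$ & $4/(5+3\lambda^-)$\\
DIGing \cite{DIG} & $2Wx^k-W^2x^{k-1}-d^k$ & $2/(1+\lambda^-)^2$\\
Exact diffusion \cite{ED} & $\tilde W(2x^k-x^{k-1}-d^k)$ & $1/2$
\end{tabular}
\end{center}
\end{corollary}
\begin{proof}
All five methods have $h_t(1)=1$, and their poles lie strictly inside the unit disk for $|w|<1$. So Theorem~\ref{thm:class} applies.

For DGD, EXTRA and DIGing, $1/h=(z-1)+a+b/(z-1)$, where $(a,b)$ is respectively $(\ell,0)$, $(\ell,\ell/2)$ and $(2\ell,\ell^2)$, with $\ell=1-w$. Let $\kappa=-1/h(-1,w)=2-a+b/2$, which equals $1+w$, $(5+3w)/4$ and $(1+w)^2/2$. With $y=1-\re z\in(0,2]$, the real part of $1/h$ is $a-b/2-y$, and its squared imaginary part is $\frac{2-y}y(y-b/2)^2$. Thus
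\[
\frac{1+\kappa\re h}{|h|^2}=\frac{2-y}y\Big[y\Big(a-\frac{3b}2\Big)+\frac{b^2}4\Big].
\]
The bracket is nonnegative for DGD and EXTRA. For DIGing it is affine in $y$, is nonnegative at $y=0$, and equals $\ell(\ell-2)^2(\ell+4)/4\ge0$ at $y=2$. Hence
\begin{equation}\label{eq:nyq}
-\re h(z,w)\le-h(-1,w)=1/\kappa.
\end{equation}
Every multiplier has $M(-1)\ge1$. So $M=1$ is optimal, and $\mu$ is the value of $1/\kappa$ at $w=\lambda^-$.

For diffusion and exact diffusion, $h/(1+h)$ equals $w/z$ and $\tilde w(z-1)/(z(z-\tilde w))$, with $\tilde w=(1+w)/2$. Both have modulus at most $1$ on $\T$, since $|z-\tilde w|^2=(1-\tilde w)^2+\tilde w|z-1|^2$. This means $-\re h\le1/2$, so $\mu=1/2$.

The last three methods in the table have $\beta_w=0$, so $\Phi_\Lambda=\mu$. For $\beta>0$, the expression $D+\beta^2/(4(D+\beta))$ is strictly increasing in both $D>0$ and $\beta$. For DGD, $\beta_w=1/(1-w)$, so we evaluate it at $D=\mu$ and $w=\lambda^+$. For diffusion, $\beta_w=w/(1-w)$, and the expression equals $1/(2(1-w^2))$ at $D=1/2$. This is largest at $w=\lambda^+\ge0$, where increasing $D$ does not help.
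\end{proof}

\paragraph{Comparison with the classical bound, and step-size.}
For $\Lambda=[-\lambda,\lambda]$, DGD has $\Phi=9/(8(1-\lambda))$. The best step-size and the resulting error are
\[
\alpha=\frac{2R}{3B}\sqrt{\frac{1-\lambda}K},\qquad w_K\sim\frac32\,\frac{RB}{\sqrt{(1-\lambda)K}}.
\]
The classical constant $\frac12+\frac2{1-\lambda}$ is within a factor $20/9$ of $\Phi$. The tenfold gap that \cite{CH1} reports at $K=10$ and $\lambda=0.92$ is therefore a short-horizon effect.

\paragraph{Worst communication matrix and number of agents.}
Let $\lambda>0$. By the last claim of Theorem~\ref{thm:class}, DGD with the matrix $J+w(I-J)$ has the constant
\[
\frac1{1+w}+\frac{1+w}{8(1-w)}<\frac9{8(1-\lambda)}\qquad(|w|\le\lambda).
\]
The inequality follows from the strict monotonicity used in the last proof. The case $w=-\lambda$ is the matrix $W^{(1)}$ that \cite{CH1} found to be the worst for $K=5,10,15,20$. It is thus not the worst for large $K$. Oscillation is most harmful at the eigenvalue $-\lambda$ and constant disagreement at $+\lambda$, and the worst case uses both. Every two-agent matrix has the form above, so the true worst case also depends on $N$.

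\paragraph{Nonnegative weights.}
Four agents suffice, and negative weights are not needed. The doubly stochastic matrix
\[
\frac14\begin{pmatrix}1+\lambda&1-\lambda\\1-\lambda&1+\lambda\end{pmatrix}\otimes\begin{pmatrix}1-\lambda&1+\lambda\\1+\lambda&1-\lambda\end{pmatrix}
\]
is invariant under $\mathbb Z_2^2$ and has non-principal eigenvalues $\lambda,-\lambda,-\lambda^2$. Its DGD constant is exactly $9/(8(1-\lambda))$.

\paragraph{A given network.}
For DGD, EXTRA or DIGing with any $W\in\mathcal W(\Lambda)$, Theorem~\ref{thm:given} reduces to one small SDP:
\[
\Phi=\inf\big\{\tr(D+E)/N:\ D,E\succeq0\text{ diagonal},\ D+H(-1)\succeq0,\ \eqref{eq:C2}\big\}.
\]
By \eqref{eq:nyq}, its feasible points are certificates with $M=I$. Conversely, apply Step 2 with $M=I$ and with $\T$ replaced by $\{-1\}$. It gives an atom $UU^T$ at $-1$ and matrices $v,s$ that maximize $V$ under the norm constraints and reach the value of the SDP. Shrinking row $i$ of $U$ preserves these constraints, and the derivative of $V$ under scaling of that row is $2r_i(0)/N$. So $r_i(0)\ge0$. As $\rho_i(t)\in\{0,2r_i(0)\}$, the maximizer is a cycle.

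\paragraph{Cost of time variation.}
Take the range $[-\lambda,\lambda]$ with $\lambda>0$, and $M=1$ in Theorem~\ref{thm:tv}. For diffusion, $p=x-u$ and $zx=\lambda q$. The choice $D=\tau=1/2$ gives $\Psi_z=\frac12(\lambda^{-2}-1)|x|^2$, so $E=\lambda^2/(2(1-\lambda^2))$ is feasible. Time variation thus leaves the constant of diffusion unchanged. For DGD, $p=x$ and $zx=\lambda q-u$. The choice $D=1/(1-\lambda)$, $\tau=\lambda/2$ gives
\[
\Psi_z=\frac{1+\lambda}{2\lambda(1-\lambda)}|u|^2+\re\Big[\Big(\frac z\lambda-1\Big)\bar ux\Big]+\frac{1-\lambda^2}{2\lambda}|x|^2\ge0,\qquad\Psi_1\ge\frac{2(1-\lambda)}{1+\lambda}|x|^2.
\]
So the constant of DGD lies between $9/(8(1-\lambda))$ and $(9+\lambda)/(8(1-\lambda))$.

\paragraph{Reaching the centralized constant.}
Diffusion has the least possible $\mu$, and loses only through its steady disagreement. Exact diffusion removes this disagreement on a fixed network. To remove it on a varying network, we let each agent compare the running sum $\sigma$ of its iterates with an estimate $p$ of the network average of these sums, obtained by dynamic consensus \cite{ZM}. With $\sigma^{-1}=p^{-1}=0$, the method is
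\begin{equation}\label{eq:new}
\sigma^k=\sigma^{k-1}+x^k,\qquad p^k=W_k(p^{k-1}+x^k),\qquad x^{k+1}=W_k(x^k-\alpha g^k)-\gamma(\sigma^k-p^k).
\end{equation}
Like DIGing, it uses one subgradient and sends two vectors per iteration.

\begin{theorem}[Centralized performance]\label{thm:opt}
Let $0<\lambda<1$, and consider one of the following settings:
\begin{enumerate}
\item[(i)] exact diffusion with a fixed $W\in\mathcal W([-\lambda,\lambda])$, and $\gamma=(1-\lambda)/(1+\lambda)$;
\item[(ii)] method \eqref{eq:new} with $\gamma=(1-\lambda)^2$, for any matrices $W_k$, possibly non-symmetric, with $W_kJ=JW_k=J$ and $\|W_k-J\|\le\lambda$.
\end{enumerate}
Then, for all $K\ge1$ and $\alpha>0$,
\[
w_K(\alpha)\le\frac{R^2}{2\alpha K}+\frac{\alpha B^2}2\Big(1+\frac1{\gamma K}\Big),\qquad\text{and so}\qquad\inf_\alpha w_K(\alpha)\le RB\sqrt{\frac1K+\frac1{\gamma K^2}}.
\]
\end{theorem}
\begin{proof}
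In both settings the average of the iterates is $\xi^k$. So \eqref{eq:basic} holds with $e^k=x_\perp^k$, and $e^0=0$. Let $\sigma_\perp^k=\sum_{j\le k}e^j$, $A=\sum_{k<K}\|e^k\|_N^2$ and $\Sigma=\|\sigma_\perp^{K-1}\|_N$. It suffices to prove
\begin{equation}\label{eq:key}
\sum_{k<K}\|e^k-g_\perp^k\|_N^2\ge A+\gamma\Sigma^2.
\end{equation}
Indeed, \eqref{eq:key} says that $2\sum_k\ip{g^k}{e^k}_N\le\sum_k\|g_\perp^k\|_N^2-\gamma\Sigma^2$. The right-hand side of \eqref{eq:basic} is then at most $\frac12(R^2+K-\gamma\Sigma^2)+\Sigma\le\frac12(R^2+K+1/\gamma)$.

In (i), summing the recursion gives $e^k-g_\perp^k=e^{k+1}+C\sigma_\perp^{k+1}$, where $C=\tilde W^{-1}-I\succeq\gamma(I-J)$. We square, sum over $k\le K-2$, and use
\[
2\ip{e^{k+1}}{C\sigma_\perp^{k+1}}_N\ge\ip{\sigma_\perp^{k+1}}{C\sigma_\perp^{k+1}}_N-\ip{\sigma_\perp^k}{C\sigma_\perp^k}_N
\]
to obtain \eqref{eq:key}.

In (ii), $W_k(e^k-g_\perp^k)=e^{k+1}+\gamma\sigma_\perp^k-\gamma p_\perp^k$. The identity $2\ip{e^{k+1}}{\sigma_\perp^k}_N=\|\sigma_\perp^{k+1}\|_N^2-\|\sigma_\perp^k\|_N^2-\|e^{k+1}\|_N^2$ gives
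\[
\sum_{k\le K-2}\|e^{k+1}+\gamma\sigma_\perp^k\|_N^2\ge(1-\gamma)A+\gamma\Sigma^2\ge(1-\gamma)^2(A+\gamma\Sigma^2).
\]
Also $\|p_\perp^k\|_N\le\lambda(\|p_\perp^{k-1}\|_N+\|e^k\|_N)$, so $\sum_{k<K}\|p_\perp^k\|_N^2\le\lambda^2A/(1-\lambda)^2$ by Young's convolution inequality. The triangle inequality yields
\[
\lambda\Big(\sum_{k<K}\|e^k-g_\perp^k\|_N^2\Big)^{1/2}\ge\Big(1-\gamma-\frac{\gamma\lambda}{1-\lambda}\Big)\sqrt{A+\gamma\Sigma^2}=\lambda\sqrt{A+\gamma\Sigma^2}.\qedhere
\]
\end{proof}
The leading term $RB/\sqrt K$ is the exact minimax error of centralized subgradient methods \cite{DT2}. Accuracy $\varepsilon$ is reached once $K\ge(RB/\varepsilon)^2+RB/(\varepsilon\sqrt\gamma)$. This has the order of the sum of the computation and communication lower bounds of \cite{Sca} in case (i), and of \cite{Kov} in case (ii). The methods of those papers need inner loops, and in return they optimize the two costs separately.

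\section{Conclusion}
Over long horizons, the worst case of a time-invariant decentralized subgradient method is governed by one constant. We have expressed this constant exactly as the value of a convex program, for a given network, for a spectral class and for time-varying networks. The resulting closed forms compare five classical methods on an exact basis and identify worst networks for DGD. They also led to a method for which a time-varying network costs nothing at leading order.

The analysis concerns constant step-sizes, the averaged iterate and unrestricted dimension. The $o(1)$ in \eqref{eq:law} depends on the network or class of networks, so finite-horizon PEPs remain the right tool for small $K$. Two natural extensions are Theorem~\ref{thm:tv} with several transmitted vectors, and the joint limit in which $1-\lambda$ shrinks as $K$ grows.

\appendix
\section*{Appendix: Normalization}
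Put $\tilde x=x/(\alpha B)$ and $\tilde f_i(\tilde x)=f_i(x)/(\alpha B^2)$. The subgradients become $\tilde g=g/B$, and the method keeps its form with step-size $1$. Making the dependence on $R$ and $B$ explicit, we get
\[
w_K(\alpha;R,B)=\alpha B^2\,w_K(1;\tilde R,1),\qquad\tilde R=\frac R{\alpha B}.
\]
The conditions $\alpha\to0$ and $\alpha K\to\infty$ become $\tilde R\to\infty$ and $\tilde R/K\to0$. Multiplying $\tilde R^2/(2K)+\Phi$ by $\alpha B^2$ gives \eqref{eq:law}.
\end{document}
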